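# The gonality of the central curve in semidefinite, linear, and quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree of the central curve counts its points with a given objective value. We ask how far this number can be lowered by replacing the objective value with any other rational function, that is, we study the gonality of the curve. For generic semidefinite programs we prove that the gonality lies between $\mu/6$ and $\mu$, where $\mu$ is the smaller of the degrees of the primal and dual central curves. It is asymptotic to $\mu$ when the number of constraints is fixed and the matrices grow. We also show that these two curves are smooth and isomorphic, which proves a conjecture of Hoşten, Shankar, and Torres on their arithmetic genus. For generic linear and quadratic programs we determine the gonality exactly, and in the quadratic case we show that the known upper bound on the degree is attained.

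## 1. Introduction

Write $\mathcal S^m$ for the space of complex symmetric $m\times m$ matrices, with the pairing $\langle Y,Z\rangle=\operatorname{Tr}(YZ)$. Put $N=\binom{m+1}{2}$ and let $1\le d\le N-1$. Real data $C,A_1,\dots,A_d\in\mathcal S^m$ and $b\in\mathbb R^d$ define the semidefinite program

$$\text{minimize }\langle C,X\rangle\quad\text{subject to }\langle A_i,X\rangle=b_i\ \ (i=1,\dots,d),\quad X\succeq0 .$$

If this program and its dual are strictly feasible, then for each $\lambda>0$ the equations

$$XK=\lambda I,\qquad K=C-\sum_{i=1}^d y_iA_i,\qquad \langle A_i,X\rangle=b_i \tag{1}$$

have exactly one solution with $X,K\succ0$. The matrices $X$ form the central path. The Zariski closure of this path is the *central curve*, and the matrices $K$ give the *dual central curve* in the same way. Linear and convex quadratic programs with $m$ nonnegative variables and $d$ equations have central curves too; see Section 3.

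Throughout, *generic* means outside a proper algebraic subset of the space of data. Strictly feasible real data are Zariski dense, so we may pass freely between real and complex data. The degrees of the generic central curves are denoted by $\psi_{SDP}(m,d)$, $\psi_{LP}(m,d)$, and $\psi_{QP}(m,d)$.

Bayer and Lagarias [2] began the algebraic study of central curves, and De Loera, Sturmfels, and Vinzant [4] proved that $\psi_{LP}(m,d)=\binom{m-1}{d}$. Our point of departure is the following result of Hoşten, Shankar, and Torres, which draws on [14, 18].

**Theorem 1.1** ([9, Sections 2 and 4]). *The number $\psi_{SDP}(m,d)$ is the degree of the reciprocal variety of a generic $(d+1)$-dimensional subspace of $\mathcal S^m$. For fixed $d$ it is a polynomial in $m$ of degree $d$. For $1\le d\le m-1$,*
$$\psi_{QP}(m,d)\le\sum_{k=0}^{m-d-1}\binom{m-k-2}{d-1}2^k. \tag{2}$$

A point of the semidefinite central path is an algebraic function of degree $\psi_{SDP}(m,d)$ of its objective value. The degree depends on the embedding, however, and a better parameter might describe the same path far more simply. For $d=1$, say, the curve has degree $m-1$ but is rational. The following classical invariant measures the best that any rational parameter can do.

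**Definition 1.2.** The *gonality* $\operatorname{gon}(\mathcal C)$ of an irreducible complex curve $\mathcal C$ is the minimum of $[\mathbb C(\mathcal C):\mathbb C(f)]$ over all nonconstant rational functions $f$ on $\mathcal C$. We write $\gamma_{SDP}(m,d)$, $\gamma_{LP}(m,d)$, and $\gamma_{QP}(m,d)$ for the gonalities of the generic central curves.

Our main result, Theorem 2.5, states that

$$\frac{\mu}{6}<\gamma_{SDP}(m,d)\le\mu,\qquad\text{where }\ \mu=\min\{\psi_{SDP}(m,d),\,\psi_{SDP}(m,d-1)\}$$

and $\psi_{SDP}(m,0)=1$. The second entry of the minimum is the degree of the dual central curve. So for a generic program, after choosing the better of the primal and the dual, no change of parameter gains a factor of six. For fixed $d\ge2$, Theorem 2.6 sharpens this to $\gamma_{SDP}(m,d)=\psi_{SDP}(m,d-1)-O(m^{d-2})$. For generic rational data, Corollary 2.7 shows that all but finitely many algebraic points of the central curve have degree greater than $\mu/12$ over $\mathbb Q$. The first step, Theorem 2.2, proves the conjecture on the arithmetic genus in [9, Section 2.2].

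In Sections 3 and 4 we prove, for $1\le d\le m-1$, that

$$\gamma_{LP}(m,d)=\binom{m-2}{d-1},\qquad \gamma_{QP}(m,d)=\sum_{k=d-1}^{m-2}\binom{m-2}{k}.$$

We also prove that (2) is an equality. A computation of $\psi_{QP}$ was announced by Hoşten and Schlief [8], while [9] establishes only the inequality.

We know of no earlier work on the gonality of central curves. General theorems apply when the curve is a smooth plane curve (Max Noether) or a smooth complete intersection in projective space (Lazarsfeld [12, Exercise 4.12], refined by Hotchkiss, Lau, and Ullery [10]). In Section 2 we adapt Lazarsfeld's method, which applies the Bogomolov inequality on a blow-up. The principle that pencils of small degree extend to the ambient variety appears in work of Serrano [17] and Paoletti [16]. The specialization lemma in Section 3 is of a kind familiar from limit linear series [1, 5].

## 2. Semidefinite Programs and Complete Quadrics

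In this section the data are generic and $\psi_d=\psi_{SDP}(m,d)$. Put

$$\mathcal L=\operatorname{span}\{C,A_1,\dots,A_d\},\qquad \mathcal M=\{X:(\langle A_i,X\rangle)_{i}\in\mathbb Cb\}.$$

Then $\mathcal M^\perp\subset\mathcal L$ is a generic flag of subspaces of dimensions $d-1$ and $d+1$. The map $X\mapsto[X]$ identifies the projective completion of the affine space $\{\langle A_i,X\rangle=b_i\}$ with $\mathbb P\mathcal M$. We regard the central curve $\mathcal C$ as a projective curve there. The reciprocal variety $\mathcal L^{-1}\subset\mathbb P\mathcal S^m$ is the closure of the set of inverses of invertible matrices in $\mathcal L$.

### 2.1. Smoothness and arithmetic genus

Let $\Gamma\subset\mathbb P\mathcal S^m\times\mathbb P\mathcal S^m$ be the variety of pairs $([X],[K])$ for which $XK$ is a scalar matrix. Let $\Gamma_{\mathcal L}$ be the subvariety where $K\in\mathcal L$.

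**Lemma 2.1.** *The variety $\mathcal L^{-1}$ is disjoint from $\mathbb P\mathcal L^\perp$. Outside a subset of codimension at least two, $\mathcal L^{-1}$ is smooth and the first projection $\Gamma_{\mathcal L}\to\mathcal L^{-1}$ is an isomorphism.*

*Proof.* The group $GL_m$ acts on $\Gamma$ by $(X,K)\mapsto(gXg^T,g^{-T}Kg^{-1})$. A pair with $XK=0$ can be moved to a pair of diagonal matrices with disjoint supports. It is therefore a limit of invertible pairs in $\Gamma$. Hence $\Gamma$ is the closure of the graph of inversion and has dimension $N-1$, and the pairs with $XK=0$ form a set of dimension at most $N-2$.

The same normal form shows that pairs with $\operatorname{rank}X+\operatorname{rank}K<m$ are limits of pairs with $XK=0$ and rank sum $m$. So they form a set of dimension at most $N-3$.

Near $(\operatorname{diag}(I_r,0),\operatorname{diag}(0,I_{m-r}))$, the solutions of $XK=\lambda I$ are

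$$X=g\operatorname{diag}(X_1,\lambda K_2^{-1})g^T,\qquad K=g^{-T}\operatorname{diag}(\lambda X_1^{-1},K_2)g^{-1},$$

with $g$ block lower unitriangular. The parameters $g,X_1,K_2,\lambda$ are free and depend regularly on $(X,K)$. Thus $\Gamma$ is smooth in codimension one.

By Bertini's theorems (see [13, Theorem 3.3.1] for irreducibility), $\Gamma_{\mathcal L}$ is irreducible of dimension $d$ and smooth in codimension one. It maps birationally onto $\mathcal L^{-1}$, so the fibers of positive dimension lie over a set of dimension at most $d-2$. Each fiber is cut out by equations that are linear in $K$ and vanish on $\Gamma_{\mathcal L}$. All other fibers are therefore single reduced points, and over these the projection is an isomorphism. This proves the second assertion.

The first assertion is trivial for $d=N-1$. Otherwise, suppose that $([X],[K])\in\Gamma_{\mathcal L}$ with $X\in\mathcal L^\perp$. Then $XK$ is scalar with trace zero, so $XK=0$. For each such pair, the condition $K\in\mathcal L\subset X^\perp$ has codimension $N-1$ in the Grassmannian. These pairs form a set of dimension at most $N-2$, so a generic $\mathcal L$ admits none. ∎

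Let $\operatorname{genus}(m,d)$ denote the arithmetic genus of $\mathcal C$.

**Theorem 2.2.** *The central curve of a generic semidefinite program is smooth and irreducible. It is isomorphic to the dual central curve, which is a generic central curve with $N-d$ constraints. In particular,*
$$\operatorname{genus}(m,d)=\operatorname{genus}(m,N-d).$$

*Proof.* By Lemma 2.1, projection from $\mathbb P\mathcal L^\perp$ is a finite map $\mathcal L^{-1}\to\mathbb P^d$. The intersection $\mathcal L^{-1}\cap\mathbb P\mathcal M$ is the preimage of a generic line. It therefore avoids the exceptional subset in the lemma, and it is smooth and irreducible by Bertini's theorems. It contains the central path by (1), so it equals $\mathcal C$.

By the lemma again, $\Gamma\cap(\mathbb P\mathcal M\times\mathbb P\mathcal L)$ projects isomorphically onto $\mathcal C$. This intersection is symmetric in the two factors. Exchanging them replaces our flag with $\mathcal L^\perp\subset\mathcal M$, a generic flag of dimensions $N-d-1$ and $N-d+1$. ∎

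For instance, $\operatorname{genus}(5,3)=\operatorname{genus}(5,12)=33$, as predicted in [9].

### 2.2. Extending functions of small degree

We use the Bogomolov inequality for nef classes, due to Miyaoka [15], in the form of [11, Theorem 3.2]:

> Let $V$ be a smooth complex projective variety, $H$ a nef divisor, and $\Omega$ a product of $\dim V-2$ nef divisors such that $H\Omega$ is not numerically zero. If a torsion-free sheaf $F$ of rank two is slope semistable with respect to $H\Omega$, then $(c_1(F)^2-4c_2(F))\,\Omega\le0$.

Put $\kappa=3\sqrt2-4=0.2426\ldots$, which is the value of $u(1-u)$ at $u=\sqrt2-1$. We write $(f)_\infty$ for the divisor of poles of a rational function $f$.

**Proposition 2.3.** *Let $H$ be a nef divisor on a smooth projective variety $V$. Let $Z\subset V$ be a smooth irreducible subvariety of dimension $n\ge1$ and codimension $p\ge1$ that is the scheme-theoretic intersection of $p$ members of $|H|$. Let $\Theta$ be a product of $n-1$ nef divisors on $V$, and put $h=H^{p+1}\Theta$.*

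*If $f$ is a nonconstant rational function on $Z$ with $a:=(f)_\infty\Theta<\kappa h$, then $f$ is the restriction of a rational function $g$ on $V$ such that $\xi:=(g)_\infty H^p\Theta$ satisfies*
$$\xi<\frac h2\qquad\text{and}\qquad \xi-\frac{\xi^2}{h}\le a. \tag{3}$$

*Proof.* Let $\widehat V\subset V\times\mathbb P^{p-1}$ be the blow-up along $Z$, with exceptional divisor $E=Z\times\mathbb P^{p-1}$. The class $G=H-E$ is pulled back from a hyperplane of $\mathbb P^{p-1}$. Hence $G$ is nef, $G^p=0$, and $G^i$ pushes forward to $H^i$ for $i<p$. For $\Omega=G^{p-1}\Theta$ we get $E\Omega=H\Omega$ and $E^2\Omega=H^2\Omega=h>0$.

Write $f=\sigma_1/\sigma_0$, where $\sigma_0,\sigma_1$ are sections of $P=(f)_\infty$ without a common divisor of zeros. Define

$$F=\ker\big((\sigma_0,\sigma_1):\mathcal O_{\widehat V}^{\,2}\to\mathcal O_E(P)\big).$$

The map is surjective outside codimension three in $\widehat V$. The sheaf $F$ is reflexive of rank two, with $c_1(F)=-E$ and $c_2(F)=[P\times\mathbb P^{p-1}]$. Thus $(c_1^2-4c_2)\Omega=h-4a>0$. By the Bogomolov inequality there is a saturated subsheaf $\mathcal O(-\widehat D)\subset F$ with

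$$\xi:=\widehat DH\Omega<h/2 .$$

The inclusion into $\mathcal O^2$ is a pair of sections $s_0,s_1$ of $\mathcal O(\widehat D)$ with $s_0\sigma_0+s_1\sigma_1=0$ on $E$. If one of them vanished on $E$, both would. Then $\widehat D-E$ would be effective, giving $\xi\ge h$. So neither vanishes on $E$. By saturation they have no other common divisor of zeros. Hence $g=-s_0/s_1$ restricts to $f$ on $E$, and its polar divisor on $\widehat V$ has class $\widehat D$.

The corresponding section of $F(\widehat D)$ vanishes in codimension at least two. Therefore the class

$$c_2(F(\widehat D))=[P\times\mathbb P^{p-1}]-E\widehat D+\widehat D^2 \tag{4}$$

is effective. Multiplying by $\Omega$ gives $a\ge\xi-\widehat D^2\Omega$. The Hodge index theorem gives $\widehat D^2\Omega\le\xi^2/h$, so $\xi$ satisfies (3). Since $a<\kappa h$, it follows that

$$\xi<(\sqrt2-1)h. \tag{5}$$

It remains to show that $\widehat D$ is pulled back from $V$. This is clear for $p=1$. For $p\ge2$ write $\widehat D=D+jG$, with $D$ pulled back from $V$ and $j\in\mathbb Z$. Restricting $s_0$ to a general fiber of $E\to Z$ shows that $j\ge0$.

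Multiply (4) by the product of nef classes $G^{p-2}H\Theta$. The three terms contribute $0$, $-jh$, and $\widehat D^2\Omega+2j\xi$. Hence

$$j(h-2\xi)\le\widehat D^2\Omega\le\xi^2/h .$$

By (5) we have $h-2\xi>\xi^2/h$, so $j=0$. Thus $s_0,s_1$ are sections of $D$ on $V$ that do not vanish identically on $Z$, and $\xi=DH^p\Theta$. ∎

### 2.3. Gonality of the central curve

We recall some facts about the variety $Y$ of complete quadrics [3, 14]. It is the closure of the set of points $([X],[\wedge^2X],\dots,[\wedge^{m-1}X])$ with $X$ invertible, and it is smooth of dimension $N-1$. Let $H_k$ be the pullback of the hyperplane class from the $k$th factor. The last factor records $[K]=[X^{-1}]$, and we write $H=H_1$ and $H'=H_{m-1}$.

The boundary of $Y$ consists of divisors $E_1,\dots,E_{m-1}$, where $K$ has corank $r$ at a general point of $E_r$. With $H_0=H_m=0$,

$$E_r\sim2H_r-H_{r-1}-H_{r+1},\qquad mH\sim\sum_r(m-r)E_r,\qquad mH'\sim\sum_r rE_r. \tag{6}$$

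A Borel subgroup of $SL_m$ has an open orbit in $Y$. Its stable prime divisors are the $E_r$ and one member of each $|H_k|$, given by a leading principal minor.

Let $Y_{\mathcal L}\subset Y$ be defined by $K\in\mathcal L$. By Bertini's theorems it is a smooth irreducible intersection of $N-1-d$ members of $|H'|$. By Lemma 2.1, the forms $\langle A,X\rangle$ with $A\in\mathcal L$ have no common zero on it. The condition $X\in\mathcal M$ therefore cuts out of $Y_{\mathcal L}$ a smooth irreducible intersection of $d-1$ members of $|H|$. This curve maps birationally, hence isomorphically, onto $\mathcal C$. We obtain inclusions $\mathcal C\subset Y_{\mathcal L}\subset Y$ with

$$H\cdot\mathcal C=H^dH'^{\,N-1-d}=\psi_d,\qquad H'\cdot\mathcal C=\psi_{d-1}.$$

Recall that $\mu=\min\{\psi_d,\psi_{d-1}\}$.

**Lemma 2.4.** *Every nonconstant rational function $g$ on $Y$ satisfies $(g)_\infty\cdot\mathcal C\ge\mu$.*

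*Proof.* Put $D=(g)_\infty$. The $SL_m$-module $H^0(Y,D)$ has dimension at least two. Its invariants have dimension at most one, because $SL_m$ has a dense orbit. So it contains a highest weight vector of nonzero weight.

The divisor of this vector is stable under the Borel subgroup but not under $SL_m$. Hence $D$ is equivalent to a nonnegative integer combination of the $E_r$ and $H_k$ in which some $H_k$ occurs.

The curve $\mathcal C$ is not contained in the boundary, so $E_r\cdot\mathcal C\ge0$ for all $r$. Thus $D\cdot\mathcal C\ge H_k\cdot\mathcal C$. By (6), the sequence $H_1\cdot\mathcal C,\dots,H_{m-1}\cdot\mathcal C$ is concave. Its minimum is attained at an end and equals $\mu$. ∎

**Theorem 2.5.** *For all $m\ge2$ and $1\le d\le N-1$, the central curve of a generic semidefinite program satisfies*
$$\frac{\mu}{6}<\gamma_{SDP}(m,d)\le\mu .$$

*Proof.* A ratio of two general linear forms in $X$, or in $K$, gives the upper bound. If $d=1$ or $d=N-1$, then $\mu=1$ and we are done. Otherwise, by Theorem 2.2 we may replace $d$ with $N-d$ if necessary and assume that $\mu=\psi_{d-1}\le\psi_d$.

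Suppose that $\mathcal C$ has a nonconstant function of degree $k\le\mu/6$. Apply Proposition 2.3 to $\mathcal C\subset Y_{\mathcal L}$ and the divisor $H$, so that $h=\psi_d$. We obtain a nonconstant function $g$ on $Y_{\mathcal L}$ for which $\xi=(g)_\infty H^{d-1}$ satisfies $\xi<\psi_d/2$ and $\xi-\xi^2/\psi_d\le k$.

The function $u-u^2/\psi_d$ increases on $[0,\psi_d/2]$. So $\xi\ge\kappa\mu$ would imply $k\ge\kappa(1-\kappa)\mu>0.18\,\mu$, which is false. Hence $\xi<\kappa\mu$.

Now apply the proposition to $g$ and $Y_{\mathcal L}\subset Y$, with the divisor $H'$ and $\Theta=H^{d-1}$. This time $h=\psi_{d-1}=\mu$. We obtain a nonconstant function on $Y$ whose polar divisor has degree less than $\mu/2$ on $\mathcal C$. This contradicts Lemma 2.4. ∎

For example, when $m=6$ and $d=10$ the two degrees are $3054$ and $2886$ [18, Section 2.2], so the gonality is at least $482$. We do not know the best constant in the theorem. It is at most $1/2$, since for $m=d=3$ the curve has genus one and $\mu=4$ [9]. For fixed $d$, however, the upper bound is asymptotically exact.

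**Theorem 2.6.** *Fix $d\ge2$. As $m\to\infty$,*
$$\gamma_{SDP}(m,d)=\psi_{SDP}(m,d-1)-O(m^{d-2}).$$
*For all large $m$, every nonconstant function of degree at most $\psi_{SDP}(m,d-1)$ on the generic central curve is a ratio of two linear forms in $K$.*

*Proof.* Implied constants depend only on $d$. By Theorem 1.1, $\psi_i$ has order $m^i$. Let $f$ be nonconstant of degree $k\le\psi_{d-1}$. For large $m$, Proposition 2.3 extends $f$ to $Y_{\mathcal L}$, with a polar divisor $D$. By (3), the number $\xi=DH^{d-1}$ is at most $2k$, and so

$$\xi\le k+4k^2/\psi_d=k+O(m^{d-2}). \tag{7}$$

Write the extension as $q_1/q_0$, with coprime forms of degree $e$ on $\mathbb P\mathcal L$. We first bound $e$.

Matrices of corank at least $r$ have codimension $\binom{r+1}2$. Hence $Y_{\mathcal L}$ meets $E_r$ only for $r\le t$, where $t$ is the largest integer with $\binom{t+1}2\le d$. By (6), the class $tH-(m-t)H'\equiv\sum_r(t-r)E_r$ is effective on $Y_{\mathcal L}$.

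Since $D$ moves without fixed components, the numbers $\xi_i=DH^iH'^{\,d-1-i}$ satisfy $t\xi_i\ge(m-t)\xi_{i-1}$. As $\xi_0=e$, we get $\xi\ge e\,((m-t)/t)^{d-1}$. Thus $e=O(1)$.

The map $Y_{\mathcal L}\to\mathbb P\mathcal L$ successively blows up the loci of corank at least $t,t-1,\dots,2$. We have $D\sim eH'-R$, where $R$ is effective and lies over those components of these loci that are contained in $\{q_0=q_1=0\}$.

The locus of corank at least $r$ is cut out by forms of degree at most $m$. By Bézout's theorem, its components inside $\{q_0=q_1=0\}$ have total degree at most $e^2m^{\binom{r+1}2-2}$. The degree of the whole locus has order $m^{\binom{r+1}2}$ [7]. If the locus has positive dimension, it is irreducible by Bertini's theorem, and so it does not contribute to $R$ for large $m$.

This leaves the case $d=\binom{t+1}{2}$, where at most $e^2m^{d-2}$ points of corank $t$ contribute. The divisor over such a point has multiplicity at most $e$ in $R$. It is the variety of complete quadrics of size $t$, on which $H^{d-1}=1$. In all cases, therefore,

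$$\xi\ge e\psi_{d-1}-e^3m^{d-2}.$$

Comparison with (7) gives $e=1$ for large $m$, and $k\ge\psi_{d-1}-O(m^{d-2})$. ∎

**Corollary 2.7.** *For a generic semidefinite program with rational data, all but finitely many algebraic points $X$ of the central curve satisfy $[\mathbb Q(X):\mathbb Q]>\mu/12$.*

*Proof.* Frey [6], using a theorem of Faltings, showed that a curve over a number field with infinitely many points of degree at most $e$ has gonality at most $2e$. Apply Theorem 2.5. ∎

## 3. Linear Programs

We set up linear and quadratic programs together, with $m\ge2$. For the problem of minimizing $\frac12x^TQx+c^Tx$ subject to $Ax=b$ and $x\ge0$, with $A$ of size $d\times m$, the central path satisfies

$$Ax=b,\qquad x_is_i=\lambda\ \ (i=1,\dots,m),\qquad\text{where } s=Qx+c-A^Ty. \tag{8}$$

In the *linear case*, $Q=0$ and $1\le d\le m-1$. In the *quadratic case*, $Q$ is a generic symmetric matrix and $0\le d\le m-1$. Let $W$ be the set of complex solutions $(x,y,\lambda)$ of (8). Call $S\subset\{1,\dots,m\}$ *admissible* if $|S|=d$ in the linear case, and if $|S|\ge d$ in the quadratic case.

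**Lemma 3.1.** *For generic data, $W$ is a smooth irreducible curve. If $d\ge1$, then:*

1. *$W$ maps birationally onto the central curve;*
2. *the degree of the central curve is the number of admissible $S$ with $1\notin S$;*
3. *the degree of $x_1/x_2$ is the number of admissible $S$ with $1\notin S$ and $2\in S$.*

*Proof.* If $\lambda=0$, genericity forces the support of $x$ to be admissible. For admissible $S$, the linear system

$$Ax=b,\qquad s_i=0\ (i\in S),\qquad x_i=0\ (i\notin S) \tag{9}$$

has an invertible matrix. It gives one point $P_S\in W$, at which the remaining $x_i$ and $s_i$ are nonzero. The Jacobian of (8) in $(x,y)$ at $P_S$ is that matrix with rescaled rows. So $W$ is smooth at $P_S$, with local parameter $\lambda$.

As $c$ varies, the solutions with $\lambda\ne0$ form a smooth irreducible variety, since (8) can be solved for $c$. The generic fiber $W$ is thus smooth and irreducible over $\mathbb C(c)$. It has a rational point $P_S$, so it is geometrically irreducible.

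Let $d\ge1$. A point $x$ with nonzero coordinates determines $(y,\lambda)$ unless $(1/x_i)_i$ lies in the row space of $A$. If this held along $W$, then $s$ would always lie in the row space. But at $P_S$ with $|S|=d$, the vector $s$ is nonzero with $d$ zeros, while a nonzero vector of the row space has at most $d-1$. This proves the first claim.

Consider a point of the smooth completion of $W$ outside $W$. There $x$ or $s$ has a pole. Let $x^0$ and $s^0$ be the leading coefficient vectors of $x$ and $s$. Suppose that they have disjoint supports, and let $S$ be the support of $x^0$. Then $|S|\ge d$, and $|S|\ge d+1$ if $x$ has a pole.

If $s$ has a pole of higher order than $x$, then $s^0$ lies in the row space of $A$, which is impossible. So $x$ has a pole of order at least that of $s$. In the linear case, $s^0$ lies in the span of $c$ and the rows of $A$, so it has at most $d$ zeros, a contradiction. In the quadratic case, the terms of highest pole order give a nonzero solution of the homogeneous version of (9), again a contradiction.

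Thus some product $x^0_is^0_i$ is nonzero, and by (8) they all are. So all $x_i$ have the same order at this point. It follows that the hyperplane $x_1=0$ meets the projective central curve only at the points $P_S$ with $1\notin S$. At each of them $x_1=\lambda/s_1$ has a simple zero. The same holds for $x_2$, and the two degree formulas follow. ∎

The lemma gives $\gamma_{LP}(m,d)\le\binom{m-2}{d-1}$. For the reverse inequality we let one cost tend to infinity, so that the curve breaks into two smaller central curves.

**Lemma 3.2.** *Let $t$ be a regular function on a smooth irreducible surface, whose general fibers are irreducible curves of gonality $k$.*

1. *If the divisor of $t$ is a reduced irreducible curve $\mathcal C_1$, then $k\ge\operatorname{gon}(\mathcal C_1)$.*
2. *If the divisor of $t$ is $\mathcal C_1+\mathcal C_2$, where $\mathcal C_1,\mathcal C_2$ are distinct irreducible curves crossing transversally in at least $\delta$ points, then*
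$$k\ge\min\{\delta,\ \operatorname{gon}(\mathcal C_1)+\operatorname{gon}(\mathcal C_2)\}.$$

*Proof.* Remove all singular points of the zero fiber except the crossings. After a substitution $t=\tau^n$, we have a normal surface over $\mathbb C[[\tau]]$ with the same reduced special fiber, and a function $f$ of degree $k$ on its generic fiber. The closure of any level set of such a function meets the special fiber in at most $k$ points.

In the span of $1$ and $f$ over $\mathbb C((\tau))$, the functions without a pole along $\mathcal C_i$ form a lattice $\Lambda_i$. The quotient $\Lambda_i/\tau\Lambda_i$ embeds in $\mathbb C(\mathcal C_i)$. Thus the ratio of two basis elements of $\Lambda_i$ has degree $k$ and restricts to a nonconstant function on $\mathcal C_i$. Its general level set meets $\mathcal C_i$ in at least $\operatorname{gon}(\mathcal C_i)$ points. This proves the first claim.

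For the second, use elementary divisors to choose compatible bases of $\Lambda_1$ and $\Lambda_2$. We may then assume that $f$ restricts to a nonconstant function on $\mathcal C_1$, and that $\tau^jf$ does so on $\mathcal C_2$, for some $j\ge0$. If $j=0$, a general level set gives $k\ge\operatorname{gon}(\mathcal C_1)+\operatorname{gon}(\mathcal C_2)$.

If $j>0$, adjoin $\sqrt\tau$ and put $g=\tau^{j/2}f$. Then $g$ vanishes along $\mathcal C_1$ and has a pole along $\mathcal C_2$. So $1/(g-1)$ equals $-1$ on $\mathcal C_1$ and $0$ on $\mathcal C_2$, and it cannot be regular at a crossing. By normality, its polar divisor passes through every crossing. This divisor is the closure of the level set $g=1$, so $k\ge\delta$. ∎

We will use the same surface in the linear and quadratic cases. Let $Q$ be real and positive semidefinite, and let $B,\beta,w$ be real, with the first $m-1$ columns of $B$ of full row rank. Consider the equations

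$$Bx=\beta,\qquad x_i\big((Qx-B^Ty)_i+vw_i\big)=1\quad(i=1,\dots,m) \tag{10}$$

in $(x,y,v)$. Let $\Sigma$ be defined by all of them except the one with $i=m$, and put

$$t=\frac{v\,x_m}{1-x_m(Qx-B^Ty)_m}.$$

Neither $\Sigma$ nor $t$ involves $w_m$. Where the denominator is nonzero, the omitted equation reads $t=1/w_m$. From now on, a prime denotes deletion of the index $m$.

**Lemma 3.3.** *At each real point of $\Sigma$ with $x_m=v=0$, the variety $\Sigma$ is a smooth surface with local coordinates $x_m,v$. Near this point, the divisor of $t$ is $\{x_m=0\}+\{v=0\}$.*

*Proof.* Divide the $i$th equation by $x_i$. The Jacobian in $(x',y)$ is then
$$\begin{pmatrix}Q'+\operatorname{diag}(x_i^{-2})&-B'^{\,T}\\ B'&0\end{pmatrix}.$$
Its upper left block is positive definite and $B'$ has full row rank, so it is invertible. The denominator of $t$ equals $1$ at the point. ∎

**Theorem 3.4.** *For $1\le d\le m-1$, the central curve of a generic linear program has gonality*
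$$\gamma_{LP}(m,d)=\binom{m-2}{d-1}.$$

*Proof.* We prove the lower bound by induction on $m$. It is trivial for $d=1$ and $d=m-1$, so let $2\le d\le m-2$. Take generic real data and set $(Q,B,\beta,w)=(0,A,b,c)$. Then (10) is (8) divided by $\lambda$, with $v=1/\lambda$. Hence the general fibers of $t$ are birational to generic central curves of type $(m,d)$.

The coordinate hyperplanes cut the real affine space $\{A'x'=b\}$ into regions, of which $\delta=\binom{m-2}{d-1}$ are bounded. In each bounded region, $-\sum_{i<m}\log|x_i|$ has a minimum. These minima give $\delta$ real points of $\Sigma$ with $x_m=v=0$. We identify the two branches through them.

On the branch $x_m=0$, the equations are those of the program $(A',b,c')$. By Lemma 3.1, these branches all belong to one irreducible curve $\mathcal C_1$, of gonality $\gamma_{LP}(m-1,d)$.

For the branch $v=0$, use row operations to make the last column of $A$ the $d$th unit vector. The last row of $Ax=b$ then just determines $x_m$. The other equations are those of the generic program whose constraints are the first $d-1$ rows and whose cost is the last row of $A'$, with $\lambda=-1/y_d$. Here $y_d\ne0$ at our $\delta$ points, since the last column of $A$ was generic. So these branches belong to one irreducible curve $\mathcal C_2$, of gonality $\gamma_{LP}(m-1,d-1)$.

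By Lemma 3.3, we can shrink $\Sigma$ to a smooth irreducible neighborhood of the $\delta$ points on which $t$ is regular with divisor $\mathcal C_1+\mathcal C_2$. Lemma 3.2 and the induction hypothesis give

$$\gamma_{LP}(m,d)\ge\min\left\{\delta,\ \binom{m-3}{d-1}+\binom{m-3}{d-2}\right\}=\binom{m-2}{d-1}.\qquad∎$$

## 4. Quadratic Programs

We begin by showing that the bound (2) cannot be improved.

**Theorem 4.1.** *For $1\le d\le m-1$, the central curve of a generic quadratic program has degree*
$$\psi_{QP}(m,d)=\sum_{j=d}^{m-1}\binom{m-1}{j}=\sum_{k=0}^{m-d-1}\binom{m-k-2}{d-1}2^k.$$

*Proof.* By Lemma 3.1, the degree is the number of subsets of an ordered $(m-1)$-element set that have at least $d$ elements. Exactly $\binom{m-k-2}{d-1}2^k$ of them have their $d$th element in position $m-1-k$. ∎

**Theorem 4.2.** *For $1\le d\le m-1$, the central curve of a generic quadratic program has gonality*
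$$\gamma_{QP}(m,d)=\sum_{k=d-1}^{m-2}\binom{m-2}{k}.$$

*Proof.* Call the sum $\delta(m,d)$. By Lemma 3.1 it is the degree of $x_1/x_2$, so we need only the lower bound.

The induction will involve $d=0$, where we let $\gamma_{QP}(m,0)$ be the gonality of $W$. Note that $\delta(m,0)=\delta(m,1)$. Consider the family

$$w^Tx=1-ty,\qquad x_i(Qx+c-yw)_i=\lambda\quad(i=1,\dots,m),$$

with $y$ a scalar. For $t\ne0$ this is the curve $W$ for $d=0$ and the data $(Q+ww^T/t,\ c-w/t)$. For $t=0$ it is the smooth curve $W$ of a generic program with $d=1$. The first part of Lemma 3.2 gives

$$\gamma_{QP}(m,0)\ge\gamma_{QP}(m,1). \tag{11}$$

Now use induction on $m$. Since $\delta(m,m-1)=1$, we may assume that $1\le d\le m-2$. Row operations bring the constraints to the form $Bx=0$, $w^Tx=1$, where $B$ has $d-1$ rows. Replacing $Q$ with $Q+cw^T+wc^T$ and $c$ with $0$ does not change the objective on the feasible set. So we may take $c=0$ and generic real $(Q,B,w)$ with $Q\succ0$.

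Rescaling by $\lambda^{-1/2}$ identifies the points of $W$ with $\lambda\neq0$ with the solutions of (10) for $\beta=0$ and $w^Tx\ne0$, taken up to sign. The involution $(x,y,v)\mapsto-(x,y,v)$ acts freely on $\Sigma$ and preserves $t$. We work on the quotient surface.

The real space $\ker B'$ has dimension $m-d$. Its $m-1$ coordinate hyperplanes are in general position, so they cut it into

$$2\sum_{k=0}^{m-d-1}\binom{m-2}{k}=2\,\delta(m,d)$$

open cones. In each cone, $\frac12x'^{\,T}Q'x'-\sum_{i<m}\log|x_i|$ has a minimum. This gives $\delta(m,d)$ points of the quotient surface to which Lemma 3.3 applies.

With $w_m=1/t$ we have
$$v\,w^Tx=v\,w'^{\,T}x'+1-x_m(Qx-B^Ty)_m,$$
and the right side equals $1$ at these points. So on a Zariski neighborhood of them, the general fibers of $t$ are birational to generic central curves of type $(m,d)$.

On the branches $x_m=0$ we have the system (10) for $(Q',B',w')$, and $w'^{\,T}x'\ne0$ at our points by genericity of $w'$. These branches belong to one irreducible curve of gonality $\gamma_{QP}(m-1,d)$.

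On the branches $v=0$, divide $(x,y)$ by $x_m$. The result is the system (8) in $m-1$ variables, with $\lambda=x_m^{-2}$. Its quadratic term is $Q'$, its cost is $(Q_{im})_{i<m}$, and its constraints are $B'x'=-B_m$, where $B_m$ is the last column of $B$. These data are generic, so the branches belong to one irreducible curve of gonality $\gamma_{QP}(m-1,d-1)$.

Shrink the surface as in the proof of Theorem 3.4. Lemma 3.2, the induction hypothesis, and (11) give

$$\gamma_{QP}(m,d)\ge\min\{\delta(m,d),\ \delta(m-1,d)+\delta(m-1,d-1)\}.$$

By Pascal's rule the two entries are equal. ∎

## References

1. O. Amini and M. Baker, Linear series on metrized complexes of algebraic curves, *Math. Ann.* 362 (2015).
2. D. Bayer and J. Lagarias, The nonlinear geometry of linear programming I, II, *Trans. Amer. Math. Soc.* 314 (1989).
3. C. De Concini and C. Procesi, Complete symmetric varieties, in *Invariant Theory*, Lecture Notes in Math. 996, Springer, 1983.
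4. J. De Loera, B. Sturmfels, and C. Vinzant, The central curve in linear programming, *Found. Comput. Math.* 12 (2012).
5. D. Eisenbud and J. Harris, Limit linear series: basic theory, *Invent. Math.* 85 (1986).
6. G. Frey, Curves with infinitely many points of fixed degree, *Israel J. Math.* 85 (1994).
7. J. Harris and L. Tu, On symmetric and skew-symmetric determinantal varieties, *Topology* 23 (1984).
8. S. Hoşten and D. Schlief, The degree of central curve in quadratic programming, lecture at the Simons Institute, October 2014.
9. S. Hoşten, I. Shankar, and A. Torres, The degree of the central curve in semidefinite, linear, and quadratic programming, *Le Matematiche* 76 (2021), 483–499.
10. J. Hotchkiss, C. C. Lau, and B. Ullery, The gonality of complete intersection curves, *J. Algebra* 560 (2020).
11. A. Langer, Semistable sheaves in positive characteristic, *Ann. of Math.* 159 (2004).
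12. R. Lazarsfeld, Lectures on linear series, in *Complex Algebraic Geometry*, IAS/Park City Math. Ser. 3, AMS, 1997.
13. R. Lazarsfeld, *Positivity in Algebraic Geometry I*, Springer, 2004.
14. L. Manivel, M. Michałek, L. Monin, T. Seynnaeve, and M. Vodička, Complete quadrics: Schubert calculus for Gaussian models and semidefinite programming, *J. Eur. Math. Soc.* 26 (2024).
15. Y. Miyaoka, The Chern classes and Kodaira dimension of a minimal variety, in *Algebraic Geometry, Sendai 1985*, Adv. Stud. Pure Math. 10, 1987.
16. R. Paoletti, Free pencils on divisors, *Math. Ann.* 303 (1995).
17. F. Serrano, Extension of morphisms defined on a divisor, *Math. Ann.* 277 (1987).
18. B. Sturmfels and C. Uhler, Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry, *Ann. Inst. Statist. Math.* 62 (2010).
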